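# A PROOF BY RANKS OF AGGARWAL'S RESULTS ON MINIMAX INVARIANT ESTIMATION OF A CONTINUOUS DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Aggarwal's minimax invariant estimates of a continuous distribution function are derived by regarding the variable of integration in the loss as one more observation and conditioning on the ranks. This one step serves for both of his classes of loss functions and for every real exponent $r\ge1$. A separate short argument, based on Ramsey's theorem, recovers the known fact that these estimates remain minimax when invariance is not required.

**2. Introduction.** Let $X_1,\dots,X_n$, $n\ge1$, be independent observations with an unknown continuous cumulative distribution function (c.d.f.) $F$. Aggarwal [1] studied the estimation of $F$ under the loss

$$L(F,\hat F)=\int_{-\infty}^{\infty}|F(x)-\hat F(x)|^r\,w(F(x))\,dF(x), \tag{1}$$

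where

$$\text{(a)}\quad w(u)=1,\qquad\text{or}\qquad\text{(b)}\quad w(u)=\frac1{u(1-u)}. \tag{2}$$

(The $dx$ in his first display stands for $dF(x)$, as his subsequent formulas show.) He solved case (a) for all positive integers $r$, and case (b) for $r=1$ and for even $r$.

A *procedure* is a real Borel function $d$ of $n+1$ variables, giving the estimate $\hat F(x)=d(x,X_1,\dots,X_n)$. Its risk $R(F,d)$ is the expectation of (1). It is *invariant* if

$$d(gx_0,\dots,gx_n)=d(x_0,\dots,x_n) \tag{3}$$

for every increasing bijection $g$ of the real line. The step-functions among which the minimum is sought in [1], namely

$$\hat F(x)=c_j\quad\text{when exactly $j$ observations are}\le x,\qquad j=0,\dots,n, \tag{4}$$

are all invariant. We shall prove the following result, in which $r\ge1$ is any real number.

*In case (a), let $T_j$ have the beta distribution with parameters $(j+1,n-j+1)$, for $0\le j\le n$. In case (b), let $T_0=0$ and $T_n=1$, and let $T_j$ have the beta distribution with parameters $(j,n-j)$, for $0<j<n$. Then $E|T_j-c|^r$ has a unique minimizer $c_j$. Every invariant procedure has the same risk for all continuous $F$, and the procedure (4) with these $c_j$ has the least such risk. In particular, the sample c.d.f. is minimax invariant in case (b) with $r=2$.*

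The proof in [1] integrates over each gap between successive observations and then evaluates the resulting expectations, with a different computation for each family of losses. The shortest earlier method known to me is that of Ferguson [4, Section 4.8]. A general form of its conclusion, which includes the odd exponents left open in [1], is given by Jafari Jozani, Leblanc and Marchand [5, Theorem 1 and Remark 1]. That method passes to the ordered sample, shows that invariant procedures have the form (4), splits the loss over the $n+1$ random gaps, and interchanges each gap integral with the expectation to obtain binomial probabilities.

Section 3 replaces these steps by one conditioning. It needs no reduction by sufficiency and no integral with random limits, and the step-function form comes out as a consequence. Ferguson's method is already short and ends at the same one-variable problems, so the saving lies only in the route to them. The ingredients are classical: comparing a sample with one further uniform point goes back to Bayes [2], and conditioning on an invariant statistic to Pitman [7]. Sections 4 and 5 read off the constants and Aggarwal's explicit formulas. Section 6, which is not needed for the result above, removes the restriction to invariant procedures.

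**3. The loss function $L(F,\hat F)=\int|F-\hat F|^r\,w(F)\,dF$, where $w$ is positive and continuous on $(0,1)$.** Let $X_0$ be a further independent observation from $F$. The variables $U_i=F(X_i)$, $0\le i\le n$, are independent and uniform on $(0,1)$. Integrating against $dF$ is averaging over $X_0$, so

$$R(F,d)=E\big[w(U_0)\,|U_0-d(X_0,\dots,X_n)|^r\big]. \tag{5}$$

Almost surely there are no ties, and $(X_0,\dots,X_n)$ and $(U_0,\dots,U_n)$ have the same vector of ranks $\Pi$. Two untied vectors with the same ranks are related by a piecewise linear increasing bijection. Hence an invariant $d$ takes a single value $d_\pi$ on the vectors with ranks $\pi$.

By symmetry, $\Pi$ is uniform over its $(n+1)!$ values and independent of the ordered values $V_0<\dots<V_n$ of the $U_i$. Given $\Pi=\pi$ we have $U_0=V_{j(\pi)}$, where $j(\pi)$ is the number of observations below $X_0$. Conditioning (5) on $\Pi$ therefore gives

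$$R(F,d)=\frac1{(n+1)!}\sum_\pi Q_{j(\pi)}(d_\pi),\qquad Q_j(c)=E\big[w(V_j)\,|V_j-c|^r\big]. \tag{6}$$

This does not involve $F$, and each term has its own free constant $d_\pi$. Thus *if $c_j$ minimizes $Q_j$ for each $j$, the step-function (4) has the least risk among invariant procedures.* Since each value of $j(\pi)$ occurs $n!$ times, its risk is $(n+1)^{-1}\sum_jQ_j(c_j)$.

It remains to insert the two weights. For this we use the familiar fact that $V_j$, the $(j+1)$st smallest of $n+1$ uniform variables, has the beta density

$$(n+1)\binom nj u^j(1-u)^{n-j},\qquad 0<u<1. \tag{7}$$

**4. The loss function $L(F,\hat F)=\int|F-\hat F|^r\,dF$, where $r\ge1$.** By (7), $Q_j(c)=E|T_j-c|^r$.

Let $T$ be any beta variable, with parameters $a,b>0$. By dominated convergence, $E|T-c|^r$ has the continuous derivative $r\psi(c)$, where

$$\psi(c)=E\big[\operatorname{sgn}(c-T)\,|c-T|^{r-1}\big]. \tag{8}$$

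This function is negative for $c\le0$, positive for $c\ge1$, and strictly increasing on $[0,1]$. (For $r>1$ the integrand increases strictly, and for $r=1$ we have $\psi(c)=2P(T\le c)-1$.) So $E|T-c|^r$ has a unique minimizer, the root of $\psi$ in $(0,1)$. This proves the result in case (a). Since $1-T_j$ is distributed as $T_{n-j}$, we also have $c_{n-j}=1-c_j$.

When $r,a,b$ are integers, $\psi(c)=0$ is a polynomial equation. The moments of $T$ give

$$p(c):=E(c-T)^{r-1}=\sum_{k=0}^{r-1}(-1)^k\binom{r-1}{k}c^{r-1-k}\prod_{i=0}^{k-1}\frac{a+i}{a+b+i}. \tag{9}$$

For even $r$ the equation is $p(c)=0$. For odd $r$ it is $p(c)=2E[(c-T)^{r-1};\,T<c]$. On expanding the factor $(1-u)^{b-1}$ of the density, this becomes

$$p(c)=\frac{2}{B(a,b)}\sum_{s=0}^{b-1}(-1)^s\binom{b-1}{s}B(r,a+s)\,c^{r+a+s-1},\qquad 0<c<1, \tag{10}$$

where $B$ is the beta function. With $(a,b)=(j+1,n-j+1)$ these are equations (19) and (41) of [1].

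*Special case for $r=1$.* The constant $c_j$ is the median of $T_j$. These medians are tabulated in [1].

*Special case for $r=2$.* The constant $c_j$ is the mean $(j+1)/(n+2)$. The least risk is

$$\frac1{n+1}\sum_{j=0}^n\operatorname{Var}T_j=\frac1{n+1}\sum_{j=0}^n\frac{(j+1)(n-j+1)}{(n+2)^2(n+3)}=\frac1{6(n+2)}, \tag{11}$$

since the numerators add up to $\binom{n+3}{3}$. For comparison, the sample c.d.f. has risk $E[U_0(1-U_0)]/n=1/(6n)$.

**5. The loss function $L(F,\hat F)=\int|F-\hat F|^r/[F(1-F)]\,dF$, where $r\ge1$.** The weight lowers both exponents in (7) by one:

$$Q_j(c)=(n+1)\binom nj\int_0^1|u-c|^r\,u^{j-1}(1-u)^{n-j-1}\,du. \tag{12}$$

Hence $Q_0(c)$ is finite only for $c=0$, and $Q_n(c)$ only for $c=1$. In both cases the value is $(n+1)B(r,n)$. For $0<j<n$,

$$Q_j(c)=\frac{n(n+1)}{j(n-j)}\,E|T_j-c|^r, \tag{13}$$

which has a unique minimizer by Section 4. This proves the result in case (b).

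Again $c_{n-j}=1-c_j$. For integer $r$ and $0<j<n$, the constants are given by $p(c)=0$ or by (10), with $(a,b)=(j,n-j)$. For even $r$ this is equation (71) of [1].

*Special case for $r=1$.* We have $c_0=0$ and $c_n=1$, and each remaining $c_j$ is the median of the beta distribution with parameters $(j,n-j)$.

*Special case for $r=2$.* We have $c_j=ET_j=j/n$, so the minimax invariant estimate is the sample c.d.f. Since $\operatorname{Var}T_j=j(n-j)/[n^2(n+1)]$ and $(n+1)B(2,n)=1/n$, every $Q_j(c_j)$ equals $1/n$. The least risk is therefore $1/n$.

**6. Procedures which are not invariant.** Minimaxity without the restriction (3) is not proved in [1]. It is due to Yu and Chow [10] for the sample c.d.f., and to Yu [9] for a wide class of losses. The key is an approximation theorem [10, Theorem 4], restated in [5, Lemma 1], which makes a given procedure close to an invariant one in $(n+1)$-fold product measure for a suitable $F$.

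We keep their idea of choosing $F$ to suit the procedure. By convexity, however, it is enough to control the *averages* of the procedure over unit cubes, and Ramsey's theorem does this directly. Using that theorem to obtain order invariance is an established device: see Moran, Snir and Manber [6] for decision trees, and Cristi, Kong and Zhang [3, Appendix A] for stopping rules.

The form we need is this [8]. If the $(n+1)$-element sets of positive integers are coloured with finitely many colours, then for each $N$ there are $N$ integers all of whose $(n+1)$-element subsets have the same colour.

LEMMA 6.1. *Let $r\ge1$, and let $w$ be positive and continuous on $(0,1)$. For every procedure $d$ there is an invariant procedure whose risk is at most $\sup_FR(F,d)$, the supremum being over all continuous c.d.f.'s.*

PROOF. Truncation does not increase the loss, so assume $0\le d\le1$. For an integer vector $k$, let $m(k)$ be the average of $d$ over the cube $k+[0,1]^{n+1}$. For a set $S$ of $n+1$ positive integers, let $S_\pi$ be its arrangement with ranks $\pi$.

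Fix $N>n$, and colour $S$ by the list $(\lfloor Nm(S_\pi)\rfloor)_\pi$. Ramsey's theorem gives integers $s_1<\dots<s_N$ and numbers $\gamma_N(\pi)\in[0,1]$ such that

$$|m(S_\pi)-\gamma_N(\pi)|\le1/N \tag{14}$$

for all $\pi$ and all $(n+1)$-element sets $S\subset\{s_1,\dots,s_N\}$. Let $F_N$ be the continuous c.d.f. of the uniform distribution on $\bigcup_i[s_i,s_i+1]$.

Take independent uniform variables $U_0,\dots,U_n$, the same for every $N$, and let $\Pi$ be their ranks. Put

$$K_i=\lceil NU_i\rceil,\qquad X_i=s_{K_i}+(NU_i-K_i+1).$$

The $X_i$ are independent with c.d.f. $F_N$, and $F_N(X_i)=U_i$. Given $K=(K_0,\dots,K_n)$, the vector $(X_0,\dots,X_n)$ is uniform on a unit cube, over which $d$ has average $M_N=m(s_{K_0},\dots,s_{K_n})$. Let $W_N$ be the infimum of $w$ on $((K_0-1)/N,\,K_0/N)$. By (5) and Jensen's inequality conditional on $K$,

$$R(F_N,d)\ge E\big[W_N\,\big|(K_0-\tfrac12)/N-M_N\big|^r\big]. \tag{15}$$

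Let $N\to\infty$ along a subsequence on which each $\gamma_N(\pi)$ converges, say to $\gamma(\pi)$. Almost surely the $K_i$ are eventually distinct with ranks $\Pi$, so $M_N\to\gamma(\Pi)$ by (14). Also $(K_0-\frac12)/N\to U_0$ and $W_N\to w(U_0)$. Fatou's lemma applied to (15) gives

$$\sup_FR(F,d)\ge E\big[w(U_0)\,|U_0-\gamma(\Pi)|^r\big].$$

By (5), the right-hand side is the risk of the invariant procedure equal to $\gamma(\pi)$ on untied vectors with ranks $\pi$, and to $0$ elsewhere. ∎

Consequently, *for either weight in (2) and every $r\ge1$, the step-function found in Section 4 or 5 is minimax among all procedures, $F$ ranging over all continuous c.d.f.'s.*
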